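\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Near-Minimax Estimation of Bounded Parameters under Finite Excitation and an Unknown Drift Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under finite excitation an estimator has to retain old data, while tracking requires it to forget them. The right compromise depends on the drift rate of the parameters, which is rarely known. We consider a sampled linear regression with a normalized regressor, a known disturbance bound $\delta$ and a known parameter bound $\bar\theta$, and construct a recursive estimator that is not given the drift rate. For every regressor, at every sample and in every direction, its error is at most $2+\varepsilon$ times the minimax error of estimators that know the rate and store all data. Its update is semialgebraic and uses exact real arithmetic. For fixed dimensions and $\varepsilon$, it has $O((\log\rho)^{1+\varepsilon})$ states for all time, where $\rho=\bar\theta/\delta$. Both figures are nearly optimal for large $\rho$. No estimator achieves a factor below $2\rho/(\rho+1)$. With two or more parameters, an estimator with $m$ states loses a factor of at least $\rho^{1/(m+2)}/8$ if its update is continuous, or if its update is semialgebraic and arbitrary sampling intervals are allowed.
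\end{abstract}

\begin{IEEEkeywords}
Adaptive parameter estimation, finite excitation, forgetting, bounded disturbance, minimax error.
\end{IEEEkeywords}

\section{Introduction}
Adaptive parameter estimation is well understood under persistent excitation (PE). Fresh information keeps arriving, so old data can be discarded at a fixed rate, and one forgetting factor provides both robustness and the ability to follow slow parameter changes \cite{ioannou}. Under finite excitation (FE), some information arrives only once. It should be kept forever if the parameters are constant, and replaced by weaker but newer information if they move.

Many designs address one side of this conflict. Memory filters \cite{kreisselmeier}, recorded data \cite{chowdhary} and composite adaptation \cite{cho} are used to obtain convergence without PE. Variable forgetting \cite{fortescue}, bounded-gain forgetting \cite{slotine} and time-varying learning rates \cite{gaudio} are used to remain responsive. Chen, Na and Huang \cite{chen} combine a time-varying forgetting factor and a time-varying weight in a Newton-based estimator (NBE), which converges exponentially under FE when there is no disturbance. For the recent hybrid estimator of \cite{johnson}, the error under FE is bounded by a function of the integral of the noise. These results do not compare the error with the smallest error that the data permit.

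Set-membership estimation attains that smallest error when all bounds, including the drift rate, are known \cite{schweppe,milanese}. Its exact sets become complicated \cite{hill}, and repeated simplification accumulates errors \cite{cong}. An unknown rate can be handled as in nonparametric statistics, by running one estimator per candidate value and intersecting their confidence sets \cite{lepski,goldenshluger}. Without PE, however, ever slower rates become relevant as time passes, so such a bank keeps growing.

In this paper, we determine almost exactly how many states are needed to forget at the right rate without knowing it. The setting is a sampled regression with a normalized regressor and known bounds on the disturbance and the parameters, whose ratio is $\rho$. We give a semialgebraic estimator with $O((\log\rho)^{1+\varepsilon})$ states that stays within a factor $2+\varepsilon$ of the minimax error, for all drift rates at once and for all time. We also show that, with at least two parameters and arbitrary sampling intervals, every continuous or semialgebraic estimator needs $\Omega(\log\rho)$ states to stay within a constant factor. To our knowledge neither statement was known. The constants in the construction grow quickly with the dimension and with $1/\varepsilon$, so it establishes what is possible and is not offered as a practical algorithm.

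Besides the intersection rule of \cite{lepski,goldenshluger}, we borrow doubling epochs with dimension reduction from streaming geometry \cite{chan}, and the pruning of windows from smooth histograms \cite{braverman}. A logarithmic dependence on the dynamic range also occurs for sliding windows \cite{sadjad}. Our treatment of long products is in the spirit of factorization forests \cite{simon}.

Section II formulates the problem and explains the motivation. Section III derives the estimator. The main theorems are proved in Sections IV and V. Section VI gives an example, and Section VII concludes.

\noindent\textbf{Notations:} $\|\cdot\|$ is the maximum norm or the induced matrix norm, $\|\cdot\|_p$ is the $p$-norm, and $e_1,e_2,\dots$ are the coordinate vectors. Sums of sets are Minkowski sums. A \emph{body} is a nonempty polyhedron $P=-P$, possibly unbounded or of lower dimension. Its \emph{size} is the number of inequalities describing it, and its \emph{gauge} is $x\mapsto\inf\{\lambda>0:x\in\lambda P\}\in[0,\infty]$. We write $P\approx_\eta P'$ if $P\subset e^\eta P'$ and $P'\subset e^\eta P$.

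\section{Problem Formulation and Preliminaries}
\subsection{Problem formulation}
Samples are taken at times $t_1<t_2<\cdots$. Put $h_k=t_k-t_{k-1}$ and $h_1=1$. The model is
\begin{equation}\label{model}
\Y_k=\varPhi_k\varTheta_k+\Delta_k,\qquad \|\varPhi_k\|\le1,\quad \|\Delta_k\|\le\delta,\quad \|\varTheta_k\|\le\bar\theta,
\end{equation}
where $\Y_k\in\R^q$ and $\varPhi_k\in\R^{q\times n}$ are measured. The bounds $\delta>0$ and $\bar\theta$ are known, and $\rho=\bar\theta/\delta\ge2$. A sequence satisfying \eqref{model} is a \emph{run of rate $\nu\ge0$} if
\begin{equation}\label{drift}
\|\varTheta_j-\varTheta_{j-1}\|\le\nu h_j
\end{equation}
for all $j\ge2$. The rate is unknown.

\begin{remark}
Model \eqref{model} arises by sampling the filtered form of the plant $\dot x=\varphi(x,u)+\varPhi(x,u)\varTheta+\Delta$ used in \cite{chen}. If $\varTheta$ moves, a filter with time constant $\kappa$ adds a term of size at most $\kappa\sup\|\dot\varTheta\|\sup\|\varPhi\|$, which has to be included in $\delta$.
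\end{remark}

\begin{definition}
The regressor is \emph{$\alpha$-FE on $[t_F,t_F+T]$} if $\sum_jw_j\varPhi_j^\top\varPhi_j\ge\alpha I$, where $\alpha>0$, the sum is over the samples in this interval, and $w_j\ge0$ are quadrature weights with $\sum_jw_j\le T$.
\end{definition}

The benchmark is the set
\begin{equation}\label{oracle}
\E_k(\nu)=\{z_k:\ \|\varPhi_jz_j\|\le\delta,\ \|z_j\|\le\bar\theta\ (1\le j\le k),\ \ \|z_j-z_{j-1}\|\le\nu h_j\ (2\le j\le k)\}.
\end{equation}
For given regressors and sampling times, $\max\{c^\top z:z\in\E_k(\nu)\}$ is exactly the minimax error in $c^\top\varTheta_k$ for estimators that know $\nu$ and store all data. Indeed, both $(z_j)$ and $(-z_j)$ explain the outputs $\Y_j=0$. Conversely, half the difference of two trajectories explaining the same outputs satisfies the constraints in \eqref{oracle}, so the midpoint of the feasible values attains the bound.

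\begin{definition}
An \emph{estimator of order $m$} is a recursion
\begin{equation}\label{est}
\xi_k=F(\xi_{k-1},h_k,\varPhi_k,\Y_k)\in\R^m,\qquad\hat\varTheta_k=G(\xi_k),
\end{equation}
with a fixed $\xi_0$. It is \emph{semialgebraic} if the graphs of $F$ and $G$ are Boolean combinations of finitely many polynomial inequalities. An estimator has \emph{loss $\gamma\ge1$} if
\[
\tilde\varTheta_k:=\varTheta_k-\hat\varTheta_k\in\gamma\,\E_k(\nu)
\]
for every $\nu\ge0$, every run of rate $\nu$ and every $k$.
\end{definition}

The semialgebraic class allows switching, resetting, matrix inversion and linear programming. Some restriction on $F$ is needed, because an arbitrary map can encode the whole record in one real number.

\subsection{Preliminary results and motivations}
Bounded gains do not by themselves give robustness under FE. For one parameter and the filtered regression $\Y=\varPhi_f\varTheta+\Delta_f$, the NBE is
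\begin{gather*}
\dot{\mathcal M}=-l\mathcal M+\ell\varPhi_f^2,\qquad\dot{\mathcal N}=-l\mathcal N+\ell\varPhi_f\Y,\qquad\dot\varGamma=l\varGamma-\ell\varGamma^2\varPhi_f^2,\\
\dot{\hat\varTheta}=\varGamma(\mathcal N-\mathcal M\hat\varTheta),\qquad l=l_0(1-\varGamma/\bar\gamma),\qquad\ell=\ell_0(1-\mathcal M/\bar m),
\end{gather*}
with $\mathcal M(0)=\mathcal N(0)=0$ and $0<\varGamma(0)<\bar\gamma$. Take $\varTheta=0$, a constant $\Delta>0$ and the FE regressor $\varPhi=c/(1+t)$, with $c>0$ so small that $\ell_0\int_0^\infty\varPhi_f^2\le\bar m/2$. Then $\mathcal M\le\bar m/2$ and $\ell\ge\ell_0/2$. The variable $P=1/\varGamma-1/\bar\gamma$ obeys $\dot P=-l_0P+\ell\varPhi_f^2$, so it is positive, bounded and integrable. Hence $\varGamma$ stays between positive constants and $l=l_0\varGamma P$ is integrable. Since $\int_0^\infty\varPhi_f=\infty$, we obtain $\mathcal N\to\infty$, and $\hat\varTheta$ is unbounded. The robustness statement in \cite[Section V]{chen} therefore needs an assumption beyond FE.

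With unlimited memory, loss $2$ is achieved by choosing a trajectory of least rate among those that explain the data. The question is whether finitely many states can do nearly as well. Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\caption{Error relative to the minimax error for model \eqref{model}}\label{tab}
\begin{tabular}{llc}
\hline
Rate & Memory & Factor\\
\hline
known & all data & $1$\\
unknown & all data & between $2\rho/(\rho+1)$ and $2$\\
unknown & order $O((\log\rho)^{1+\varepsilon})$, semialgebraic & $2+\varepsilon$\\
unknown & order $m$, continuous or semialgebraic, $n\ge2$ & more than $\rho^{1/(m+2)}/8$\\
\hline
\end{tabular}
\end{table}

\section{Parameter Estimation under an Unknown Drift Rate}
We describe the data by a family of sets indexed by $\nu$. We show first that one member can be followed with finitely many states, and then that the whole family can. From now on we scale the variables so that $\delta=1$ and $\bar\theta=\rho$, except in the statements of Section IV and in Section VI.

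\subsection{The sets to be followed}
Fix $\varepsilon\in(0,1]$ and put $g=\varepsilon/20$ and $H=\rho/g^2$. For $(s,z)\in\R\times\R^n$ define
\[
\B=\{H|s|\le1,\ \|z\|\le1\},\qquad D_k=\{|s|\le1,\ \|z\|\le\rho,\ \|\varPhi_kz-s\Y_k\|\le1\},
\]
and
\begin{equation}\label{rec}
\K_1(\nu)=D_1,\qquad\K_k(\nu)=\big(\K_{k-1}(\nu)+\nu h_k\B\big)\cap D_k.
\end{equation}
Since $\|\Y_k\|\le\rho+1\le H$, both $D_k$ and $\K_k(\nu)$ contain $\frac12\B$ and lie in $H\B$. Moreover,
\begin{equation}\label{mono}
\K_k(\nu)\subset\K_k(\nu')\subset(\nu'/\nu)\K_k(\nu)\qquad(0<\nu\le\nu').
\end{equation}

\begin{lemma}\label{lift}
Suppose that \eqref{drift} holds for those $j\le k$ with $\nu(t_k-t_{j-1})<H$. Then:
\begin{enumerate}
\item $(1,\varTheta_k)\in(1+g^2)\K_k(\nu)$;
\item $(0,v)\in\K_k(\nu)$ implies $v\in(1+3g)\E_k(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $\chi_j=\max\{0,1-\nu(t_k-t_j)/H\}$. Then $(\chi_j,\chi_j\varTheta_j)\in D_j$, $H|\chi_j-\chi_{j-1}|\le\nu h_j$, and
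\[
\|\chi_j\varTheta_j-\chi_{j-1}\varTheta_{j-1}\|\le(\chi_j-\chi_{j-1})\rho+\chi_{j-1}\|\varTheta_j-\varTheta_{j-1}\|\le(g^2+1)\nu h_j.
\]

2) Let $(s_j,z_j)$ be a trajectory of \eqref{rec} ending at $(0,v)$. Put $v_j=z_j-s_j\varTheta_j$ and $\psi_j=\max\{0,1-g\nu(t_k-t_j)/\rho\}$. If $\psi_j>0$, then $|s_j|\le g$, so $\|\varPhi_jv_j\|\le1+g$ and $\|v_j\|\le(1+g)\rho$. If $\psi_{j-1}>0$, then also $\|v_j-v_{j-1}\|\le(1+g+g^2)\nu h_j$. Therefore
\[
\|\psi_jv_j-\psi_{j-1}v_{j-1}\|\le\big(g(1+g)+1+g+g^2\big)\nu h_j\le(1+3g)\nu h_j,
\]
and the sequence $\psi_jv_j/(1+3g)$ satisfies the constraints in \eqref{oracle}.
\end{proof}

\subsection{Following one rate}
Simplifying the set after each step of \eqref{rec} can add an error at each step. We arrange instead that every piece of data passes through a bounded number of simplifications.

We use the following standard rounding fact. For a body $P\subset\R^d$ and $\eta>0$, there are linear functionals $\pi_i$, whose number is bounded in terms of $d$ and $\eta$, such that
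\begin{equation}\label{round}
P\subset\{x\in\operatorname{span}P:|\pi_i(x)|\le1\text{ for all }i\}\subset e^\eta P.
\end{equation}
To see this, divide $\operatorname{span}P$ by the largest subspace in $P$, and take a net of the dual unit ball in its own norm.

Consider a sequence of bodies determined by a sequence of input bodies. We call it \emph{trackable} if, for every $\eta>0$ and every bound on the input size, some semialgebraic recursion of finite order outputs an $\approx_\eta$ approximation of bounded size at every step, for all inputs. Each update below consists of boundedly many operations on bodies of bounded size, and of choices specified by first-order formulas over $\R$. Such updates can be taken semialgebraic, by the Tarski--Seidenberg theorem and semialgebraic choice \cite{dries}. In the proofs $\eta$ is small, and the constants in $O(\eta)$ depend only on the dimensions.

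For a body $Q\subset\R^a\times\R^b$ with $a,b\ge1$, let $\dom Q$ be its projection on $\R^a$ and let $Q(x)=\{w:(x,w)\in Q\}$ be its fibre over $x$. We call $Q$, or its gauge, \emph{proper} if $\dom Q$ spans $\R^a$ and $Q(0)$ is bounded. Put
\[
S(D,A,W)=\{(x,w):x\in D,\ w-Ax\in W\}.
\]

\begin{lemma}\label{select}
If $Q$ is proper, there is a matrix $A$ with $(x,Ax)\in aQ$ for all $x\in\dom Q$. Each of $Q$ and $S(\dom Q,A,Q(0))$ is then contained in $a+1$ times the other.
\end{lemma}
\begin{proof}
Write $Q$ as a compact set plus a subspace $V$, and let $V'$ be the projection of $V$ on $\R^a$. In $\R^a/V'$ choose a basis of maximal volume from the image of $\dom Q$. By Cramer's rule, all points of that image have coordinates in $[-1,1]$. Lift this basis to points of $Q$, and lift a basis of $V'$ to points of $V$. These points span the graph of the required $A$. The last claim follows from $(x,w)=(x,Ax)+(0,w-Ax)$.
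\end{proof}

We call $Q$ \emph{centered} if $A=0$ has this property. For $p\in\{1,\infty\}$, the \emph{$p$-sum} of proper gauges $\sigma_1,\dots,\sigma_k$ is the proper gauge
\[
\sigma(x,w)=\min_{w_1+\dots+w_k=w}\big\|(\sigma_j(x,w_j))_{j\le k}\big\|_p.
\]
This operation is associative. For $p=\infty$ it adds the fibres of the bodies over each $x$.

\begin{lemma}\label{fibre}
The $p$-sums of a sequence of proper gauges are trackable.
\end{lemma}
\begin{proof}
Call the assertion $\mathsf T_p(a,b)$.

\emph{Step 1: duality.} Polarity of polyhedra exchanges sections with projections, and the $p$-norm with its dual $p'$-norm. Hence
\[
\sigma^\circ(y,v)=\min_{y_1+\dots+y_k=y}\|(\sigma_j^\circ(y_j,v))_j\|_{p'}.
\]
Polarity also exchanges the two conditions for properness, once the two factors are swapped. Thus $\mathsf T_p(a,b)$ is equivalent to $\mathsf T_{p'}(b,a)$. It suffices to prove $\mathsf T_\infty(1,1)$, and that $\mathsf T_p(a-1,b)$ implies $\mathsf T_p(a,b)$ for $a\ge2$.

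Both parts use a \emph{moving grid} on a changing interval $[\mu_-,\mu_+]$ with a fixed large ratio $\mu_+/\mu_-$. The grid consists of the points of a geometric progression of ratio $1+\eta$ in the interval. The progression is kept if some grid point survives a change, and is chosen afresh otherwise. A new grid point is thus at most $2\mu_-$ or at least $\mu_+/2$, in terms of the old endpoints.

\emph{Step 2: $\mathsf T_\infty(1,1)$.} The sum $Q$ has domain $[-r,r]$, with $r>0$ nonincreasing, and its fibres are compact intervals. While $r=\infty$, it is a strip and is stored exactly. Afterwards use a moving grid on $[\eta r,r]$, and store a body $\hat Q\subset Q$. To update it, add the new input and take the symmetric convex hull of the fibres over $0$ and the grid points. The fibre over $0$ is always exact.

Consider a new grid point $x$, just before the input that creates it, with $r$ finite. Then $x\le2\eta r$, while the largest old grid point is $x'\ge r/2$. By convexity, $\hat Q(x)$ contains a translate of $(1-4\eta)Q(0)$. Since $Q(0)$ is the longest fibre, the length missing from $\hat Q(x)$ is at most $4\eta$ times the length of $Q(0)$. Later updates do not increase the missing length, and $Q(0)$ only grows. Hence $Q(x)\subset\hat Q(x)+8\eta Q(0)$ at all grid points and all times.

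Let $(x,w)\in Q$. If $x\ge2\eta r$, scaling down to a grid point gives $(x,w)\in(1+\eta)(1+8\eta)\hat Q$. If $0\le x<2\eta r$, subtract $(x/x')(x',w')$, where $x'$ is the largest grid point and $w'\in\hat Q(x')$. This gives $(x,w)\in(1+8\eta)\hat Q$.

\emph{Step 3: a weaker assertion.} Let $a\ge2$ and assume $\mathsf T_p(a-1,b)$. Replacing $\sigma_j(x,w)$ by $\sigma_j(x,w+A_jx)$ shears the sum by $\sum_jA_j$, which can be stored. By Lemma~\ref{select} we may therefore assume that the inputs are centered. The seminorms $f_j(x)=\sigma_j(x,0)$ and $f(x)=\|(f_j(x))_j\|_p$ are then finite, and
\begin{equation}\label{lip}
f(x)\le a\,\sigma(x,w),\qquad\sigma(x,w)\le\sigma(x',w)+f(x-x').
\end{equation}
Note also that additive errors $E_j(x)$ in the summands change the sum by at most $\|(E_j(x))_j\|_p$.

For $i\in\{0,1,2\}$, let $\mathsf S_i$ assert that for every $\eta$ some recursion outputs, for centered inputs, a gauge $\hat\sigma$ of bounded size with
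\begin{equation}\label{Si}
\sigma\le\hat\sigma\le(1+\eta)\sigma+\eta\sum_{l\le i}f(e_l)|x_l|.
\end{equation}
We need $\mathsf S_0$, and begin with $\mathsf S_2$.

Store $F_l=f(e_l)$ exactly for $l=1,2$, and put $E(x)=F_1|x_1|+F_2|x_2|$. Use the slopes $0$ and $\infty$. When $F_1F_2>0$, use also, with both signs, a moving grid on $[\eta F_1/F_2,\,F_1/(\eta F_2)]$. For each slope $\mu$, apply $\mathsf T_p(a-1,b)$ to the restrictions of the inputs to the hyperplane $x_2=\mu x_1$, which is $x_1=0$ for $\mu=\infty$. Scale the output $\hat\sigma_\mu$ so that it is an upper bound. The recursions for $0$ and $\infty$ run from the start.

A new slope satisfies $|\mu|F_2\le2\eta F_1$ or $F_1\le2\eta|\mu|F_2$, in terms of the old values. In the first case, give its recursion the proper gauge
\[
\hat\sigma_0(x-x_2e_2,w)+2\eta F_1|x_1|,
\]
formed from the old values, as a first input standing for the past. The second case is symmetric. By \eqref{lip}, every slope then satisfies $\sigma\le\hat\sigma_\mu\le\sigma+O(\eta)(\sigma+E)$ on its hyperplane at all times.

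Extend $\hat\sigma_\mu$ to all $x$ by minimizing $\hat\sigma_\mu(x',w)+E(x-x')$ over the points $x'$ of the hyperplane that differ from $x$ only in the first two coordinates. Let $\hat\sigma$ be the infimal convolution of these extensions. By \eqref{lip} and subadditivity, $\hat\sigma\ge\sigma$. Every $x$ can be moved to a point $x'$ of one of the hyperplanes by shrinking $x_1$ or $x_2$, with $E(x-x')\le2\eta E(x)$. Thus $\hat\sigma\le\sigma+O(\eta)(\sigma+E)$, which proves $\mathsf S_2$.

\emph{Step 4: $\mathsf S_i$ implies $\mathsf S_{i-1}$ for $i=2,1$.} Cut the inputs into consecutive groups $\beta=1,2,\dots$. Put $V_0=0$. Group $\beta$ ends with the first input that raises the running value $f(e_i)$ above $2V_{\beta-1}$, and $V_\beta$ is the new value. Let $\sigma^\beta$ and $f^\beta$ be formed from that group alone, with $f^0=0$. A completed group has $V_\beta/2\le f^\beta(e_i)\le V_\beta$.

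For each input choose a linear functional that is bounded by $f_j$ and equals $f_j(e_i)$ at $e_i$. Within a group, add these functionals if $p=1$, and keep the one largest at $e_i$ if $p=\infty$. Normalizing gives a functional $u_\beta$ with
\begin{equation}\label{ref}
u_\beta(e_i)=1,\qquad V_\beta|u_\beta(x)|\le2f^\beta(x).
\end{equation}
Put $u_0(x)=x_i$.

Apply $\mathsf S_i$ to group $\beta$ without its closing input, in the coordinates where $x_i$ is replaced by $u_{\beta-1}(x)$. Add the closing input exactly. The new basis consists of $e_i$ and the vectors $e_l-u_{\beta-1}(e_l)e_i$ for $l\ne i$. Before the closing input, the seminorm of the group is at most $2V_{\beta-1}$ at $e_i$. With $E^\beta(x)=f^\beta(x)+\sum_{l<i}f^\beta(e_l)|x_l|$, \eqref{Si} and \eqref{ref} give
\begin{equation}\label{group}
\sigma^\beta\le\hat\sigma^\beta\le(1+\eta)\sigma^\beta+4\eta(E^\beta+E^{\beta-1}).
\end{equation}
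The same holds for the unfinished group.

Choose $L$ with $2^{-L}\le\eta$, and store only the last $L$ completed groups. When group $\beta+L$ ends, retire group $\beta$ by replacing it with
\[
\check\sigma^\beta(x,w)=\hat\sigma^\beta(x^*,w),\qquad x^*=x-u_{\beta+L}(x)e_i.
\]
This proper gauge does not depend on $x_i$. All retired groups can therefore be fed to a single recursion supplied by $\mathsf T_p(a-1,b)$. By \eqref{ref}, both $f^\beta(x-x^*)$ and $f^{\beta-1}(x-x^*)$ are at most $2\eta f^{\beta+L}(x)$. Hence \eqref{lip} and \eqref{group} give
\[
\sigma^\beta-2\eta f^{\beta+L}\le\check\sigma^\beta\le(1+\eta)\sigma^\beta+O(\eta)(E^{\beta-1}+E^\beta+E^{\beta+L}).
\]
Now form the $p$-sum of the retired, stored and unfinished parts. We have
\[
\|(E^\beta(x))_\beta\|_p\le f(x)+\sum_{l<i}f(e_l)|x_l|,\qquad f\le a\sigma.
\]
So the result lies between $(1-O(\eta))\sigma$ and $(1+O(\eta))\sigma+O(\eta)\sum_{l<i}f(e_l)|x_l|$. Rescaling proves $\mathsf S_{i-1}$.
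\end{proof}

A body in a product of two spaces is a \emph{relation}. The product of two relations is
\[
RR'=\{(x,x''):(x,x')\in R,\ (x',x'')\in R'\text{ for some }x'\}.
\]
Since $(\lambda R)(\lambda R')=\lambda(RR')$, errors in different factors do not add:
\begin{equation}\label{max}
R_j\approx_\eta R'_j\text{ for all }j\quad\Longrightarrow\quad R_1\cdots R_k\approx_\eta R_1'\cdots R_k'.
\end{equation}
A relation on $\R^r$ is \emph{thin} if it equals $PP'$ for bodies $P\subset\R^r\times\R^{r-1}$ and $P'\subset\R^{r-1}\times\R^r$. A relation $R$ is \emph{$\varLambda$-thin} if $R\subset R'\subset\varLambda R$ for some thin $R'$. A product with a $\varLambda$-thin factor is $\varLambda$-thin, and so is the reverse of a $\varLambda$-thin relation. If $A$ is singular, then $S(D,A,W)$ is thin.

\begin{lemma}\label{blocks}
For $r\ge1$ and small $\eta>0$ there are a constant $\varLambda$ and a semialgebraic recursion of finite order that cuts any sequence of relations of bounded size on $\R^r$ into consecutive blocks, with the following properties. It provides an $\approx_{2\eta}$ approximation of the product of the current block, up to and including its last input. The product of every completed block is $\varLambda$-thin.
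\end{lemma}
\begin{proof}
An input $R$ that is not proper is thin. Indeed, either $\dom R$ lies in a hyperplane, or $R$ factors through the quotient by a line in $R(0)$. If $R$ is proper and the matrix chosen in Lemma~\ref{select} is singular, then $R$ is $(r+1)^2$-thin. In these cases we end the block with $R$. Whenever a block ends, its approximation is the previous approximation multiplied by the last input.

Suppose now that the inputs $R_1,\dots,R_k$ of the current block are proper and have invertible matrices $A_j$. Store $\varPsi_j=A_j\cdots A_1$, with $\varPsi_0=I$, and put
\[
Q_j=\{(z,w):(\varPsi_{j-1}z,\varPsi_j(z+w))\in R_j\}.
\]
These bodies are proper and centered. In the new coordinates $R_j$ is $[Q_j]:=\{(z,z+w):(z,w)\in Q_j\}$. Use Lemma~\ref{fibre} to obtain $\hat Q\approx_\eta Q$, where $Q$ is their $\infty$-sum. Put
\[
D=\dom Q=\bigcap_j\dom Q_j,\qquad W=Q(0)=\sum_jQ_j(0),\qquad\omega=\frac{\eta}{3r(r+1)}.
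\]
End the block if $\hat Q(0)\not\subset\omega\dom\hat Q$.

If the block does not end, then $W\subset3\omega D$. Let $(z_j,w_j)\in Q_j$ for all $j$. Centering gives $w_j\in(r+1)Q_j(0)$. Every partial sum $v$ of the $w_j$ thus lies in $3(r+1)\omega D$, and satisfies $(v,0)\in\eta Q_j$ for all $j$. The base points $z$ and $z+w_1+\dots+w_{j-1}$ can therefore be exchanged at the cost of a factor $1+\eta$. This proves $[Q_1]\cdots[Q_k]\approx_\eta[Q]$, so $[\hat Q]$ is the required approximation.

If the block ends, then $W\not\subset(\omega/3)D$. We first observe that
\begin{equation}\label{thin}
W\not\subset\mu D\quad\Longrightarrow\quad S(D,I,W)\text{ is }(1+2/\mu)\text{-thin}
\end{equation}
for arbitrary bodies $D,W$ and $\mu>0$. By separation, there are $c$ and $v\in W/\mu$ such that $c^\top v=1$ and $|c^\top z|\le1$ on $D$. The matrix $I-vc^\top$ is singular, and
\[
S(D,I,W)\subset S\big(D,I-vc^\top,(1+1/\mu)W\big)\subset(1+2/\mu)S(D,I,W).
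\]

Let $D',W'$ be the domain and zero fibre of the sum before the last input, and let $D'',W''$ be those of $Q_k$. For $k=1$ take $D'=\R^r$ and $W'=\{0\}$. That earlier sum is centered and passed the test. By Lemma~\ref{select}, the product of the block is within a factor depending only on $r$ of
\[
S(D',I,W')\,S(D'',I,W'').
\]
If $W'\subset D''$, this relation is within a factor $2$ of $S(D,I,W)$, and \eqref{thin} applies with $\mu=\omega/3$. Otherwise it has the factor $\{(z,z'):z'-z\in W',\ z'\in D''\}$. This is the reverse of $S(D'',I,W')$, and \eqref{thin} applies with $\mu=1$.
\end{proof}

\begin{lemma}\label{long}
Given $r$, $\varLambda$ and $\eta$, there is an $N$ such that every product of $N$ relations on $\R^r$, each $\varLambda$-thin, is $e^{2\eta}$-thin.
\end{lemma}
\begin{proof}
Let $P=R_1\cdots R_N$. Let $P_j$ be the thin relation obtained by replacing $R_j$ with a thin relation between $R_j$ and $\varLambda R_j$. Then $P\subset P_j\subset\varLambda P$. Averaging one trajectory from each $P_j$ gives
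\[
\frac1N\sum_jP_j\subset(1+\varLambda/N)P.
\]
Let $\pi_1,\dots,\pi_M$ be the functionals in \eqref{round} for $P$. The numbers $\sup_{P_j}\pi_i-\sup_P\pi_i$ are nonnegative, and their sum over $i$ and $j$ is at most $\varLambda M$. For some $j$ they are all at most $\varLambda M/N$. Then $P_j\subset(1+\varLambda M/N)e^\eta P$. Since $M$ is bounded in terms of $r$ and $\eta$, a large $N$ suffices.
\end{proof}

\begin{lemma}\label{products}
The products $R_1\cdots R_k$ of a sequence of relations on $\R^r$ are trackable.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is trivial. Apply Lemma~\ref{blocks} and store the approximations of completed blocks, which are $e^{4\eta}\varLambda$-thin. Whenever $N$ of them have accumulated, Lemma~\ref{long} and rounding allow us to replace their product by a product $P_jP_j'$ through $\R^{r-1}$, with error $O(\eta)$ and with factors of bounded size. The product of these replacements is
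\[
P_1(P_1'P_2)(P_2'P_3)\cdots(P_{j-1}'P_j)P_j'.
\]
The bracketed factors are relations on $\R^{r-1}$, whose product is tracked by induction. In addition we store $P_1$, the latest $P_j'$, fewer than $N$ completed blocks, and the current block. By \eqref{max}, multiplying these parts gives a total error $O(\eta)$, independent of $k$.
\end{proof}

\begin{corollary}\label{one}
For every $\eta>0$ there is a semialgebraic recursion, called a \emph{tracker}, with the following property. Given a rate $\nu$ and an initial body $X$ of bounded size, it follows the recursion \eqref{rec} started from $X$ with accuracy $\approx_\eta$ forever. If $X\approx_b\K_{k_0}(\nu)$, its output is $\approx_{b+\eta}\K_k(\nu)$ for all $k\ge k_0$. Its order does not depend on $\nu$ or $\rho$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{products} to $\{0\}\times X$, followed by the relations $\{(x,x'):x'-x\in\nu h_k\B,\ x'\in D_k\}$, and project on the second factor. The second claim follows from \eqref{max}.
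\end{proof}

By a final rounding, we may assume that the size of a tracker's output depends only on $n$ and $\eta$. The output of one tracker can then start another.

\subsection{Following all rates}
Although $\nu$ ranges over infinitely many scales, the increasing family $\K_k(\nu)$ changes appreciably only $O(\log H)$ times. The places where it changes move with $k$. We let trackers follow them, and start each new tracker only from more accurate ones.

\begin{lemma}\label{count}
Let $\frac12\B\subset P_1\subset P_2\subset\dots\subset H\B$ be bodies, and let $0<\eta\le1$. At most $c(n,\eta)\log H$ indices satisfy $P_{i+1}\not\subset e^\eta P_i$.
\end{lemma}
\begin{proof}
For such an index, choose $x\in P_{i+1}$ whose gauge with respect to $P_i$ equals $e^\eta$. The set $(1-\eta/3)x+(\eta/3)P_i$ lies in $P_{i+1}$ and is disjoint from $P_i$, because $\eta/3<\tanh(\eta/2)$. So the volume grows by a factor of at least $1+(\eta/3)^{n+1}$. Its total growth is at most $(2H)^{n+1}$.
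\end{proof}

\begin{lemma}\label{all}
For every integer $d\ge1$ there is a semialgebraic recursion of order at most $c(n,q,g,d)(\log H)^{1+1/d}$ that provides bodies
\[
\hat\K_k(\nu)\approx_g\K_k(\nu)\qquad\text{for all }k\ge1\text{ and all }\nu\ge0.
\]
The map $\nu\mapsto\hat\K_k(\nu)$ is constant on each of boundedly many intervals.
\end{lemma}
\begin{proof}
Put $\eta=g/(6\cdot4^d)$ and $g_j=6\cdot4^j\eta$. All trackers have accuracy $\eta$, and $c$ denotes constants depending only on $n,q,g,d$. Distances and lengths on the axis of positive rates are measured in $\log\nu$.

We construct levels $0,\dots,d$, which are updated in this order at each sample. They define sets $U_0\supset\dots\supset U_d$ of \emph{unresolved} positive rates such that:
\begin{itemize}
\item[(a)] for $\nu\notin U_j$, the levels up to $j$ provide a body $\approx_{g_j}\K_k(\nu)$;
\item[(b)] $U_j$ is covered by $c\log H$ intervals of length at most $c(\log H)^{1-j/d}$.
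\end{itemize}

\emph{Level 0.} Put $Z_i=D_i\cap\dots\cap D_k$. Keep a list of starting samples. For each listed $i$, store its age $\tau_i=t_k-t_i$ and a tracker of rate zero with output $\hat Z_i\approx_\eta Z_i$. At sample $k$, append $k$. Then, as long as three consecutive entries $i<i'<i''$ satisfy $\hat Z_{i''}\subset e^{3\eta}\hat Z_i$, delete $i'$.

After the deletions, consecutive triples satisfy $Z_{i''}\not\subset e^\eta Z_i$. By Lemma~\ref{count}, the list has at most $c\log H$ entries. Its first entry is $1$ and its last is $k$. Any two consecutive entries $i<i'$ satisfy
\begin{equation}\label{smooth}
Z_{i'}\subset e^{5\eta}Z_{i+1}.
\end{equation}
Indeed, this is trivial if $i'=i+1$. Otherwise it held when a deletion made the entries consecutive, and intersection with later bodies preserves it.

Let $U_0$ be the set of rates with $\eta<\nu\tau_i<H$ for some listed $i$. This gives (b). For $\nu\notin U_0$, let $i'$ be the first entry with $\nu\tau_{i'}\le\eta$. On a trajectory $(x_l)$ of \eqref{rec} we have $x_k-x_l\in\eta\B\subset2\eta D_l$ for $l\ge i'$. Hence $\K_k(\nu)\subset(1+2\eta)Z_{i'}$.

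If $i'=1$, constant trajectories give $Z_{i'}\subset\K_k(\nu)$. Otherwise the preceding entry $i$ has $\nu\tau_i\ge H$. For $x\in Z_{i+1}\subset H\B$, the sequence
\[
x_l=\max\{0,(t_l-t_i)/\tau_i\}\,x
\]
is a trajectory of \eqref{rec}. With \eqref{smooth}, this gives $Z_{i'}\subset e^{5\eta}\K_k(\nu)$. In both cases $\hat Z_{i'}\approx_{6\eta}\K_k(\nu)$, which is (a).

\emph{Level $j\ge1$: placing the trackers.} Put $\lambda_j=(\eta/6)(\log H)^{1-j/d}$. Let $U^+$ consist of the rates within $2\lambda_j$ of some point of $U_{j-1}$. This level keeps finitely many rates, called \emph{nodes}, each with a tracker. At $k=1$ the set $U_0$ is empty and there are no nodes.

At a later sample, first delete every node that is farther than $\lambda_j$ from all points of $U^+$. Then, as long as some point of $U^+$ is farther than $\lambda_j$ from all nodes, make it a node. The nodes are $\lambda_j$-separated and lie within $3\lambda_j$ of $U_{j-1}$. By (b), there are at most $c(\log H)^{1+1/d}$ of them.

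A new node $\nu$ is farther than $\lambda_j$ from every node of the preceding sample, whether that node was deleted or kept. At the preceding sample, every point of $U_{j-1}$ had a node within $\lambda_j$. So $\nu$ was then outside $U_{j-1}$, and by (a) the old state provides a body $\approx_{g_{j-1}}\K_{k-1}(\nu)$. Start the new tracker from this body, and feed sample $k$ to all trackers of the level. By Corollary~\ref{one}, the output $X(\nu)$ of every node satisfies
\[
X(\nu)\approx_b\K_k(\nu),\qquad b=g_{j-1}+\eta,
\]
however often nodes have been created and deleted.

\emph{Level $j\ge1$: resolving rates.} Each $\nu\in U_{j-1}$ has nodes on both sides within $3\lambda_j$. It thus lies in a gap $(\nu^-,\nu^+]$ between consecutive nodes, of length at most $6\lambda_j$. Test whether
\begin{equation}\label{test}
X(\nu^+)\subset e^{2b+\eta}X(\nu^-).
\end{equation}
If so, \eqref{mono} gives $X(\nu^+)\approx_{3b+\eta}\K_k(\nu)$, and $3b+\eta\le g_j$. Let $U_j$ consist of the points of $U_{j-1}$ whose gap fails the test. Then (a) holds. A failing gap has $\K_k(\nu^+)\not\subset e^\eta\K_k(\nu^-)$, so Lemma~\ref{count} gives (b).

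Finally, $6\lambda_d=\eta$. By \eqref{mono}, no tested gap of level $d$ fails. Hence $U_d$ is empty, and (a) with $g_d=g$ proves the lemma.
\end{proof}

\subsection{The estimator}
Run the recursion of Lemma~\ref{all} with $d=\lceil1/\varepsilon\rceil$, and form the sets
\begin{equation}\label{conf}
\mathcal C_k(\nu)=\{z:(1,z)\in e^{2g}\hat\K_k(\nu)\}.
\end{equation}
There is one set for each interval on which $\hat\K_k$ is constant. Intersect them in order of decreasing rate, and stop before the intersection becomes empty. The estimate $\hat\varTheta_k$ is a point of the last nonempty intersection, chosen semialgebraically.

\section{Accuracy and Robustness Analysis}
\begin{theorem}\label{main}
Let $\varepsilon\in(0,1]$. For model \eqref{model} with known $\delta$ and $\bar\theta$, the estimator of Section III is semialgebraic, has order at most $c(n,q,\varepsilon)(\log\rho)^{1+\varepsilon}$, and guarantees:
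\begin{enumerate}
\item for every $\nu\ge0$, every run of rate $\nu$ and every $k$,
\begin{equation}\label{bound}
\tilde\varTheta_k\in(2+\varepsilon)\,\E_k(\nu);
\end{equation}
\item for a given $k$, \eqref{bound} remains true if \eqref{drift} holds only for those $j\le k$ with $\nu(t_k-t_{j-1})<400\,\bar\theta/\varepsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The order bound follows from Lemma~\ref{all}, since $H=400\rho/\varepsilon^2$. It suffices to prove 2). After scaling, its hypothesis is that of Lemma~\ref{lift}. If it holds for $\nu$, it holds for every $\nu'\ge\nu$.

By Lemma~\ref{lift}-1), $\varTheta_k\in\mathcal C_k(\nu')$ for all $\nu'\ge\nu$. The intersection rule therefore reaches $\nu$, and $\hat\varTheta_k\in\mathcal C_k(\nu)$. Subtracting the two memberships in \eqref{conf} gives $(0,\tilde\varTheta_k)\in2e^{3g}\K_k(\nu)$. By Lemma~\ref{lift}-2), $\tilde\varTheta_k\in2e^{6g}\E_k(\nu)$. Finally, $2e^{0.3\varepsilon}\le2+\varepsilon$.
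\end{proof}

\begin{corollary}\label{FE}
Consider a run of rate $\nu$ whose regressor is $\alpha$-FE on $[t_F,t_F+T]$. For all $t_k\ge t_F+T$,
\[
\|\tilde\varTheta_k\|_2\le(2+\varepsilon)\sqrt{qT/\alpha}\,\big(\delta+\nu(t_k-t_F)\big).
\]
\end{corollary}
\begin{proof}
Every $z\in\E_k(\nu)$ satisfies $\|\varPhi_jz\|\le\delta+\nu(t_k-t_F)$ at the samples of the interval. Hence $\alpha\|z\|_2^2\le qT(\delta+\nu(t_k-t_F))^2$.
\end{proof}

\begin{remark}
For constant parameters, one exciting interval gives a bound that lasts forever, whatever the later regressor is. Under PE one may take $t_F=t_k-T$, which gives a tracking error of order $\delta+\nu T$. The same estimator achieves both without knowing $\alpha$, $T$, $t_F$ or $\nu$. The bounds involve the prescribed $\delta$, and need not shrink when the actual disturbance is smaller. The estimate is bounded by \eqref{bound}, but the internal state, which contains elapsed times, need not be.
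\end{remark}

\section{Optimality Analysis}
\begin{theorem}\label{lower}
Suppose that an estimator for model \eqref{model} has loss $\gamma$.
\begin{enumerate}
\item Even with unlimited memory, $\gamma\ge2\rho/(\rho+1)$.
\item If $n\ge2$, the order is $m$, and $F$ is semialgebraic or continuous, then
\begin{equation}\label{lb}
\gamma>\tfrac18\rho^{1/(m+2)},\qquad\text{that is,}\qquad m>\frac{\log\rho}{\log(8\gamma)}-2.
\end{equation}
\end{enumerate}
Part 2) remains true if the loss is required only for rates below an arbitrary fixed $\bar\nu>0$. For continuous $F$, it also remains true under periodic sampling, $h_k\equiv1$.
\end{theorem}
\begin{proof}
We use one output and at most two parameters, and set everything else to zero.

1) Take $(\varPhi_1,\Y_1)=(e_1^\top,\rho)$, $(\varPhi_2,\Y_2)=(0,0)$ and $h_2=1$. These data are explained by the constant parameter $\rho e_1$, for which the minimax error in the first coordinate is $1$. They are also explained by a move from $\rho e_1$ to $-\rho e_1$, for which it is at most $\rho$. Hence $2\rho\le\gamma(1+\rho)$.

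2) Put $L=8\gamma$, $M=m+1$ and $a_j=L^{-j}$. Suppose, contrary to \eqref{lb}, that $L^{M+1}\le\rho$. We use the Borsuk--Ulam theorem: a continuous map from the boundary of $[-1,1]^M$ to $\R^{M-1}$ takes the same value at some pair $u,-u$.

\emph{Semialgebraic $F$.} Take $\varPhi_j=a_je_2^\top$ for $j\le M$ and $\varPhi_{M+1}=e_1^\top$, all with zero outputs. The state $\xi_{M+1}$ is a semialgebraic function of the ages $\tau_j=t_{M+1}-t_j$, on the cone $\tau_1>\dots>\tau_M>0$. By cell decomposition \cite{dries}, it is continuous outside the zero set of a nonzero polynomial.

Choose rationally independent $w_1>\dots>w_M>0$, and consider the box
\[
\tau_j=T^{w_j}L^{u_j},\qquad u\in[-1,1]^M.
\]
For large $T$ the box lies in the cone, and one monomial of the polynomial dominates the others on it. The state is then continuous on the box. Hence there are two age vectors $\tau,\tau'$ that give the same state, with $\tau_j=L^2\tau'_j$ for some $j$.

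Append to both records the same sample
\[
h=La_j\tau'_j,\qquad\varPhi=\tfrac12(e_1+a_je_2)^\top,\qquad\Y=L/2.
\]
The two final estimates coincide. Put $Y=L/a_j\le\rho$.

For the record with ages $\tau$, let the first parameter be zero. Let the second be zero until $t_j$, rise linearly to $Y$ at $t_{M+1}$, and stay there. This explains the data, since $a_iY\le1$ for $j<i\le M$. The rate is $\nu=Y/\tau_j$, so $\nu h=1$. For $z=(z^1,z^2,\dots)\in\E_{M+2}(\nu)$, the last two samples give $|z^1|\le2$ and $|z^1+a_jz^2|\le2$. Thus $|z^2|\le4/a_j$.

For the record with ages $\tau'$, let the second parameter be zero. Let the first be zero until $t_{M+1}$ and equal to $L$ at the last sample. This explains the data with rate $\nu'=L/h$. For $z\in\E_{M+2}(\nu')$, sample $j$ gives
\[
|z^2|\le1/a_j+\nu'(\tau_j'+h)=2/a_j+L\le3/a_j.
\]

The final values of the second parameter differ by $Y$. Hence $L/a_j\le7\gamma/a_j$, a contradiction. Both rates tend to zero as $T\to\infty$.

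\emph{Continuous $F$ with periodic sampling.} Measure ages from the final sample. Put $\tau_j=T\lceil L+1\rceil^{M-j}$ for $0\le j\le M$, with $T$ a positive integer, and start the record at age $\tau_0$. For $1\le j\le M$, use the regressor $\frac12a_j(e_1-u_je_2)^\top$ at age $\tau_j$. All other regressors and all outputs before the final sample are zero.

The state before the final sample is continuous in $u\in[-1,1]^M$. It is therefore the same for some pair $u,-u$, with $u_j=1$ for some $j$. Let the final sample be $\varPhi=e_2^\top$, $\Y=Y=L/a_j$.

For the record $\pm u$, let the parameter be zero until age $\tau_{j-1}$, move linearly to $Y(\pm e_1+e_2)$ by age $\tau_j$, and stay there. This explains the data, with a rate $\nu$ satisfying $\nu\tau_j\le1/a_j$. Every $z$ in the corresponding set \eqref{oracle} has $|z^2|\le1$ and
\[
|z^1\mp z^2|\le2/a_j+2\nu\tau_j\le4/a_j.
\]
Thus $|z^1|\le5/a_j$. The estimates coincide, while the first parameters differ by $2Y$. Hence $2L\le10\gamma$, a contradiction. Again $\nu\to0$ as $T\to\infty$.
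\end{proof}

\begin{corollary}
Fix $n\ge2$, $q$ and $\gamma>2$. With arbitrary sampling intervals, the least order of a semialgebraic estimator of loss $\gamma$ for model \eqref{model} is $(\log\rho)^{1+o(1)}$ as $\rho\to\infty$. If the parameter bound is removed from \eqref{model} and \eqref{oracle}, no estimator of finite order with semialgebraic or continuous $F$ has a finite loss.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{main} and~\ref{lower}. The proof of Theorem~\ref{lower}-2) uses $\rho$ only to make its trajectories admissible, so it also proves the second.
\end{proof}

\begin{remark}
Information-matrix estimators such as the NBE have $O(n^2)$ states, whatever the value of $\rho$. For $n\ge2$, no continuous or semialgebraic redesign of the forgetting factor and the weight in a sampled estimator of this order can have a loss that stays bounded as $\rho\to\infty$.
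\end{remark}

\section{Illustrative Example}
Let $n=q=1$, $\varPhi_1=1$, and $\varPhi_k=a$ for $k\ge2$, where $0<a\ll1$. One informative sample is thus followed by weak ones. For $k\ge2$, the minimax error is
\[
r_k(\nu)=\min\{\delta+\nu(t_k-t_1),\ \delta/a,\ \bar\theta\}.
\]
Least squares with a fixed forgetting factor eventually relies on the weak samples. For a constant parameter and $\Delta_k\equiv\delta$, its error tends to $\delta/a$, although $r_k(0)=\delta$. Freezing the estimate after the first sample is optimal for $\nu=0$, but under drift its error can reach the order of $\bar\theta$, even when $\delta/a\ll\bar\theta$. The estimator of Theorem~\ref{main} has error at most $(2+\varepsilon)r_k(\nu)$ for every $\nu$ and every $k\ge2$.

\section{Conclusion}
For a sampled regression with a normalized regressor and known disturbance and parameter bounds, retaining finite excitation and following an unknown drift are compatible in finite dimension. One semialgebraic estimator stays within a factor $2+\varepsilon$ of the minimax error for all rates and all time. For at least two parameters and arbitrary sampling intervals, the number of states required in this class is $(\log\rho)^{1+o(1)}$. It remains open whether $O(\log\rho)$ states suffice, whether the update can be made continuous, and how small the dependence on the number of parameters can be.

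\begin{thebibliography}{99}
\bibitem{ioannou} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{kreisselmeier} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{chowdhary} G. Chowdhary, M. M\"uhlegg, and E. Johnson, ``Exponential parameter and tracking error convergence guarantees for adaptive controllers without persistency of excitation,'' \emph{Int. J. Control}, vol. 87, 2014.
\bibitem{cho} N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, ``Composite model reference adaptive control with parameter convergence under finite excitation,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{fortescue} T. R. Fortescue, L. S. Kershenbaum, and B. E. Ydstie, ``Implementation of self-tuning regulators with variable forgetting factors,'' \emph{Automatica}, vol. 17, 1981.
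\bibitem{slotine} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{gaudio} J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, ``Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{chen} S. Chen, J. Na, and Y. Huang, ``Adaptive parameter estimation under finite excitation,'' arXiv:2305.12730, 2023.
\bibitem{johnson} R. S. Johnson, A. Saoud, and R. G. Sanfelice, ``Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty,'' arXiv:2611.38237, 2026.
\bibitem{schweppe} F. C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{milanese} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol. 27, 1991.
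\bibitem{hill} R. Hill, Y. Luo, and U. Schwerdtfeger, ``Exact recursive updating of uncertainty sets,'' arXiv:1612.04918.
\bibitem{cong} Y. Cong, X. Wang, and X. Zhou, ``Stability of linear set-membership filters,'' arXiv:2203.13966.
\bibitem{lepski} O. V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol. 35, 1990.
\bibitem{goldenshluger} A. Goldenshluger and A. Nemirovski, ``On spatially adaptive estimation of nonparametric regression,'' \emph{Math. Methods Statist.}, vol. 6, 1997.
\bibitem{chan} T. M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Comput. Geom.}, vol. 35, 2006.
\bibitem{braverman} V. Braverman and R. Ostrovsky, ``Smooth histograms for sliding windows,'' in \emph{Proc. IEEE FOCS}, 2007.
\bibitem{sadjad} T. M. Chan and B. S. Sadjad, ``Geometric optimization problems over sliding windows,'' \emph{Int. J. Comput. Geom. Appl.}, vol. 16, 2006.
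\bibitem{simon} I. Simon, ``Factorization forests of finite height,'' \emph{Theoret. Comput. Sci.}, vol. 72, 1990.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
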